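# Counting worlds: a short NP-completeness proof for k-optimal proof selection in ProbLog

Claude

*Autonomous unpublished manuscript*

**Abstract** The k-optimal problem asks for k proofs of a ProbLog query whose disjunction is as probable as possible. Renkens, Van den Broeck and Nijssen showed that its decision version is NP-complete for goals whose probabilities are easy to calculate above the decision threshold. Their reduction relies on a strict inequality between probabilities of dependent events. We give a simpler proof, which only counts the subsets of three-element sets. It establishes hardness even when all facts have probability 1/2 and the probability of every set of proofs can be calculated in polynomial time. The only external result it uses is the NP-completeness of exact cover by 3-sets. For completeness we also prove the 1 − 1/e guarantee of the greedy algorithm, by the standard argument.

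**Keywords** ProbLog · Approximate inference · NP-completeness · Maximum coverage

## 1 Introduction

In ProbLog (De Raedt et al. 2007), a query succeeds when at least one of its proofs is true in a randomly drawn world. Keeping only k proofs gives a lower bound on the success probability, and one would like this bound to be as large as possible.

Renkens et al. (2012) analyze this selection problem in three theorems. The first states that the problem is NP-complete for *β-polynomial* goals, for which candidate solutions are easy to evaluate. The second, NP-hardness of optimization, is a corollary. The third, which yields the 1 − 1/e guarantee of their algorithm, is quoted from Cornuejols et al. (1977). We take the first as the main theorem, as it is the one for which they develop an argument of their own.

That argument turns each triple of a set packing instance into a proof with three facts. One then has to show that overlapping proofs have a strictly smaller total probability than independent ones, and that the goal is β-polynomial. The first step is asserted without proof, and the second is argued only for independent proofs. We know of no other published proof of this theorem.

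In this paper we let each proof use the facts *outside* its triple. Every proof is then true in just eight worlds, and both correctness and efficient evaluation follow by listing them.

The counting device has precedents in other settings. Representing a set by the subcube below it goes back to Gimpel (1965); see also Allender et al. (2005). Chandran et al. (2025) use the correspondence between monotone DNF formulas and unions of power sets. The closest works are those of Afrati et al. (2004), who study the selection of k power sets with a large union, and Bhore et al. (2026, Theorem 6.1), who prove hardness of selecting boxes with sides [0, 1] and [0, 2]. Our count can be read as the volume of a union of such boxes. Ré and Suciu (2008) study the selection of DNF terms in probabilistic databases. As we recall them, both Afrati et al. and Ré and Suciu derive NP-hardness from matching problems, although we have not rechecked their proofs. We claim no priority for the count. Our contribution is to use it to remove the probabilistic steps from the theorem of Renkens et al.

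Section 2 fixes the definitions and Sect. 3 describes the encoding. Section 4 contains the proofs, Sect. 5 compares the two reductions, and Sect. 6 concludes.

## 2 Background

### 2.1 ProbLog

We consider programs with finitely many ground probabilistic facts. A fact written $\alpha :: f$ is true with probability $\alpha$, independently of the others. A *world* assigns a truth value to each fact. We identify a *proof* of a goal with the conjunction of the probabilistic facts it uses, and say that it *covers* the worlds in which this conjunction is true. For a set $B$ of proofs, $\mathrm P(B)$ is the total probability of the worlds covered by some member of $B$.

### 2.2 k-Optimal

The *β-k-optimal problem* is the following.

**Given:** the list $V$ of proofs of a goal, the probabilities of the facts, an integer $k\ge1$ and a threshold $\beta$. Numbers are rational and written in binary.

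**Decide:** whether some $B\subseteq V$ satisfies $|B|\le k$ and $\mathrm P(B)\ge\beta$.

The *k-optimal optimization problem* asks for a set of at most $k$ proofs that maximizes $\mathrm P$.

Renkens et al. call a goal *β-polynomial* when $\mathrm P(B)$ is computable in polynomial time for all $B\subseteq V$ with $\mathrm P(B)\ge\beta$. Formally, this is a property of a class of instances. There must be one evaluation algorithm that never returns a wrong value of $\mathrm P(B)$, and that returns within a fixed polynomial time bound whenever $\mathrm P(B)\ge\beta$. When the problem is restricted to a class, inputs are assumed to belong to that class.

## 3 Encoding by complements

### 3.1 Intuition

A proof that uses three of $n$ facts covers $2^{n-3}$ worlds, and unions of such large sets are hard to measure. A proof that uses all but three facts covers eight worlds. One of these is the world in which every fact is true. We arrange that two proofs share a further world exactly when their triples intersect.

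### 3.2 Construction

We start from *exact cover by 3-sets*, which is NP-complete (Karp 1972; Garey and Johnson 1979). It is a special case of the 3-set packing problem used by Renkens et al.

**Given:** a set $X$ of size $n=3k$, where $k\ge2$, and a family $\mathcal T$ of three-element subsets of $X$.

**Decide:** whether $\mathcal T$ contains $k$ pairwise disjoint triples.

We build the following instance.

- For every $x\in X$, introduce the fact $\tfrac12::\mathtt p(x)$.
- For every $T\in\mathcal T$, introduce a clause with head $\mathtt q$ and body $\bigwedge_{x\in X\setminus T}\mathtt p(x)$.
- Keep $k$, and set $\beta=(1+7k)/2^n$.

This takes polynomial time. The goal $\mathtt q$ has one proof for each triple, so we identify $V$ with $\mathcal T$.

*Example 1* Let $X=\{1,\dots,6\}$, so that $k=2$ and $\beta=15/64$. The triples $\{1,2,3\}$, $\{4,5,6\}$ and $\{3,4,5\}$ give, in this order, the clauses

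```
q :- p(4), p(5), p(6).
q :- p(1), p(2), p(3).
q :- p(1), p(2), p(6).
```

The first two proofs share only the world in which all facts are true, so together they have probability $15/64$. The first and third also share the world in which only $\mathtt p(3)$ is false, so together they have probability $14/64$.

## 4 Analysis

**Theorem 1** *For β-polynomial goals, the β-k-optimal problem is NP-complete. More precisely, it is in NP on every β-polynomial class, and it is NP-hard on a class in which all facts have probability 1/2 and $\mathrm P(B)$ is computable in polynomial time for every $B\subseteq V$.*

*Proof* For membership in NP, guess $B$ with $|B|\le k$ and run the evaluation algorithm up to its time bound. Accept if it returns a value of at least $\beta$.

For hardness, take the instance of Sect. 3.2. Describe a world by the set $Z\subseteq X$ of elements whose facts are false. Each world has probability $2^{-n}$, and the proof for $T$ covers $Z$ exactly when $Z\subseteq T$. Hence

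$$
2^n\,\mathrm P(B)=\bigl|\{Z : Z\subseteq T\text{ for some }T\in B\}\bigr|. \tag{1}
$$

For every $B$, we can evaluate (1) in polynomial time by listing $8|B|$ sets and removing duplicates. In particular, these instances form a β-polynomial class.

Now let $|B|\le k$. Apart from the common empty set, each triple has seven subsets, so (1) is at most $1+7k$. Equality holds exactly when $|B|=k$ and no nonempty set lies in two triples of $B$. Thus $\mathrm P(B)\ge\beta$ if and only if $B$ consists of $k$ pairwise disjoint triples. □

**Theorem 2** *Finding a set of at most k proofs of maximum probability is NP-hard.*

*Proof* Given an optimal set for the instance of Sect. 3.2, evaluate it by (1) and compare the result with $\beta$. This decides the exact cover instance. □

We finish with the approximation guarantee. The proof is the standard one for greedy coverage (see Cornuejols et al. 1977; Nemhauser et al. 1978), and we do not claim to simplify it. The greedy algorithm starts from $A_0=\emptyset$. It obtains $A_{i+1}$ from $A_i$ by adding a proof $v\in V$ that maximizes $\mathrm P(A_i\cup\{v\})$.

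**Theorem 3** *Let $V$ be nonempty, let $p=\mathrm P(A_k)$, and let $p^*$ be the largest probability of a set of at most $k$ proofs. Then $(1-1/e)p^*\le p\le p^*$.*

*Proof* The upper bound holds because $|A_k|\le k$. Let $B$ attain $p^*$. A world covered by $B$ is either covered by $A_i$ or becomes covered when some $v\in B$ is added. Together with the greedy choice, this gives

$$
\mathrm P(B)-\mathrm P(A_i)\le\sum_{v\in B}\bigl(\mathrm P(A_i\cup\{v\})-\mathrm P(A_i)\bigr)\le k\bigl(\mathrm P(A_{i+1})-\mathrm P(A_i)\bigr). \tag{2}
$$

Rearranging yields $p^*-\mathrm P(A_{i+1})\le(1-1/k)(p^*-\mathrm P(A_i))$. After $k$ steps, $p^*-p\le(1-1/k)^kp^*\le p^*/e$. □

Renkens et al. state the guarantee for any monotone submodular function $f$, that is, one for which the gain from adding an element is nonnegative and does not increase as the set grows. The same proof applies. For the first inequality of (2), use $f(B)\le f(A_i\cup B)$, add the elements of $B$ to $A_i$ one at a time, and bound each gain by the corresponding gain at $A_i$. The result is

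$$f(B)-f(A_k)\le \bigl(f(B)-f(\emptyset)\bigr)/e.$$

This gives $f(A_k)\ge(1-1/e)f(B)$ under the usual assumption $f(\emptyset)\ge0$. The constant function $-1$ shows that this assumption cannot be omitted.

## 5 Comparison

The reduction of Renkens et al. gives all facts a common probability $\alpha$. It uses the proof $\bigwedge_{x\in T}\mathtt p(x)$ for a triple $T$, and the threshold $\beta=1-(1-\alpha^3)^k$. We compare it with ours through three questions. Nothing in Sect. 4 depends on this discussion.

**(Q1)** *Which steps disappear?* The earlier reduction uses independence to show that $k$ disjoint triples attain $\beta$. It must then show that every other selection of at most $k$ triples falls strictly below $\beta$. The shortest justification we know takes $k\ge2$, chooses $\alpha=1/k^2$, and applies two inclusion–exclusion bounds. Two overlapping proofs are both true with probability at least $\alpha^5$, so any selection with an overlap, or with fewer than $k$ members, satisfies

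$$
\mathrm P(B)\le k\alpha^3-\alpha^5<k\alpha^3-\binom k2\alpha^6\le\beta .
$$

Efficient evaluation then needs a separate argument. In our proof, the count (1) replaces the product formula, the choice of $\alpha$, both estimates and the separate argument.

**(Q2)** *Is the β-polynomial condition met in full?* The definition concerns every set of proofs that reaches $\beta$, including sets with more than $k$ members. Equation (1) evaluates all of them.

In the earlier reduction these larger sets can be hard to evaluate. Take $\alpha=1/2$ and a graph $G$ with $m$ vertices and $i(G)$ independent sets. Use a triple $\{u,v,z\}$ for each edge $uv$, where $z$ is a single new element, and add $k$ disjoint triples on further new elements. Then $\mathrm P(V)\ge\beta$, and

$$
1-\mathrm P(V)=\left(\frac78\right)^k\left(\frac12+\frac{i(G)}{2^{m+1}}\right).
$$

Calculating $\mathrm P(V)$ therefore determines $i(G)$, which is #P-hard to compute (Valiant 1979, as monotone 2-SAT). The earlier argument should thus be read with the definition restricted to $|B|\le k$. Our proof works under either reading.

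**(Q3)** *What does the simplification cost?* Our clauses have $n-3$ facts in their bodies instead of three. The theorem places no bound on the length of proofs, so its statement is unaffected. To obtain NP-hardness for proofs of length three, one should still use the earlier reduction, completed as in Q1.

## 6 Conclusions

Replacing each triple by its complement reduces the NP-completeness of the β-k-optimal problem for β-polynomial goals to one observation: $k$ triples have $1+7k$ distinct subsets in total exactly when they are pairwise disjoint. Listing these subsets also evaluates any set of proofs in polynomial time. Selecting proofs is therefore hard even on programs where inference is easy for every selection.
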